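# Memorization With Contaminated ReLU Networks Via Self-Purification: Optimal Size Under Adversarial Weight Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep ReLU networks can memorize $n$ separated points in $\mathbb R^d$ with $\tilde O(\sqrt n+d)$ parameters, but one corrupted weight can ruin the result. Replication tolerates $k$ corrupted weights and multiplies the size by $2k+1$. In this paper, we determine the size that is actually needed. For layered networks it is $\tilde\Theta(\sqrt{nk}+kd)$. The upper bound holds even if $k$ neurons in every layer emit arbitrary real numbers, and only a parameter-free median of the outputs is trusted. The network stores the data in a translation-invariant real code and removes errors during its own forward pass. We also obtain the optimal trade-off with depth and precision once both are at least polylogarithmic, and we show that one hidden layer cannot improve on replication in the worst case. Finally, skip connections change the answer: for a total budget of $k\le n^{1/6}$ faults, the optimal size falls to $\tilde\Theta(\sqrt n+kd)$.

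## I. Introduction

Neural networks store what they learn in their weights, and a basic measure of their power is the number of parameters needed to fit $n$ labeled points. Classical constructions use a number linear in $n$ [1]. Depth allows fewer [2], and Vardi, Yehudai and Shamir [3] proved that about $\sqrt n$ parameters suffice for separated points, which is optimal. These results assume that every weight is intact. In practice, weights can be altered by hardware errors, targeted bit flips [4] or handcrafted backdoors [5]. We therefore ask how large a network must be if it has to keep all $n$ labels after any $k$ of its parameters are overwritten.

The classical protection is replication followed by a vote [6]. Phatak and Koren [7] studied the redundancy that it requires in feedforward networks, and El Mhamdi and Guerraoui [8] bounded the effect of failed neurons when transmitted values are bounded. Another line of work keeps the parameters in a known subspace and removes sparse errors by decoding over the reals [9]–[11]. There, as in error-correcting data structures [12], the decoder is trusted. Decoders made of faulty components appear in the work of Taylor [13] and Spielman [14], and Gál and Szegedy [15] studied adversarial faults in every level of a circuit. These circuit models are Boolean, so a faulty gate still emits a bit and $n$ arbitrary labels need nearly $n$ gates. To our knowledge, the best previous guarantee for our problem is $\tilde O(k\sqrt n+kd)$, obtained by replicating [3], and no matching lower bound was known.

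Our results are the following.

- We construct memorizing networks of size $\tilde O(\sqrt{nk}+kd)$ that tolerate $k$ arbitrarily faulty neurons in every layer.
- We prove a matching lower bound. For layered networks it needs only $k$ corrupted parameters in total.
- We determine the effect of limiting depth or precision. With polylogarithmic precision, the optimal size is $\tilde\Theta(n+kd)$, so $n/d$ faults cost only logarithmic factors. With one hidden layer, $\Omega(nk)$ parameters are necessary.
- We show that skip connections allow size $\tilde O(\sqrt n+k^3+kd)$ against $k$ faults in total. This separates them polynomially from layered networks, although the two have the same capacity, up to logarithms, without faults.

Section II defines the problem and Section III describes the construction. Section IV contains the guarantees, and Section V concludes. The Appendix supplies the remaining proofs.

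## II. Problem Formulation

The data are points $x_1,\dots,x_n$ in the unit ball of $\mathbb R^d$, at pairwise distance at least $\delta\in(0,1]$, with labels $y_s\in\{0,\dots,C\}$. The fault budget is an integer $k\ge1$. We put
$$\Lambda=\lceil\log_2(2ndkC/\delta)\rceil .$$
The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\Lambda$.

### A. Network model

A network of depth $L$ has layers $1,\dots,L$ of neurons, with the input as layer $0$. Each neuron has a bias and a set of weighted edges from earlier layers. Hidden neurons apply $\psi(t)=\max(t,0)$, and the neurons of layer $L$ are affine. The network is *layered* if all edges join consecutive layers. Otherwise it has *skip connections*. Its *size* $P$ is the number of edges and biases. A parameter has $b$ bits if it is a dyadic rational with at most $b$ binary digits.

If layer $L$ has values $o_1,\dots,o_M$, the prediction is
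$$f_\theta(x)=\operatorname{median}(o_1,\dots,o_M),\tag{1}$$
where the median is the $\lceil M/2\rceil$-th smallest value. For $M=1$ this is the usual model. Some aggregation is necessary, because a single output is destroyed by changing its bias. The network *memorizes* the data if $f_\theta(x_s)=y_s$ for all $s$.

### B. Corrupted model

A network is a *$k$-robust* memorizer if
$$f_{\theta+z}(x_s)=y_s\quad\text{for all }s\text{ and all real }z\text{ with }\|z\|_0\le k.\tag{2}$$

It is *strongly $k$-robust* if all $n$ predictions stay correct when up to $k$ neurons in each of the layers $1,\dots,L$ are faulty. A faulty neuron emits an arbitrary real number, chosen with full knowledge of the network and the input.

Each parameter is a bias or an incoming weight of one neuron, so strong robustness implies (2). It also covers an adversary who creates new edges into the faulty neurons.

## III. Self-Purifying Memorization Algorithm

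### A. Blocks and registers

Let $G=\mathbb F_2^r$, $m=2^r$ and $\chi_a(g)=(-1)^{a\cdot g}$. We identify an element of $G$ with the integer that has the same binary digits.

The network is a sequence of *steps*. A step occupies at most $h$ consecutive layers and consists of $m$ disjoint subnetworks, called *blocks*, indexed by $G$. Only the first layer of a block reads from outside the block. A real number $t$ is passed on as the pair $\psi(t),\psi(-t)$ and read as their difference. Carrying it through a layer costs $O(1)$ parameters.

Each block outputs a constant number of vectors in $\mathbb R^D$. The corresponding vectors of all blocks form a *register* $c:G\to\mathbb R^D$. The parameters $r$, $h$ and $D$ are fixed in Section IV.

### B. Design matrix

We use a constant $\alpha\in(0,1/2)$, a matrix $H\in\{0,1\}^{(D/40)\times D}$ and shifts $\sigma_1,\dots,\sigma_D\in G$ with four properties. The symbol $\circ$ denotes the entrywise product.

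- **(P1)** For each $\xi\in\{\pm1\}^D$ there is a nonzero $v\in\{-1,0,1\}^D$ with $Hv=H(\xi\circ v)=0$.
- **(P2)** There is a layered ReLU network $\mathrm{Dec}$, of depth $O(\log D)$ and size $O(D\log D)$, with $O(1)$-bit parameters, such that $\mathrm{Dec}(v+z)=v$ whenever $Hv=0$ and $\|z\|_0\le\alpha D$.
- **(P3)** For each nonempty set of at most $\alpha D$ columns of $H$, some row has exactly one nonzero entry in those columns.
- **(P4)** If $E\subseteq G$ and $|E|\le\alpha m/2$, then at most $|E|/4$ elements $g$ satisfy $|\{i:g+\sigma_i\in E\}|>\alpha D$.

For $a\in G$, let $v_a$ be the vector given by (P1) for $\xi_i=\chi_a(\sigma_i)$. The design matrix $A$ has columns $\phi_a$, where
$$\phi_a(g)=\chi_a(g)v_a,\qquad Au=\sum_{a\in G}u_a\phi_a .\tag{3}$$
A register is *valid* if it lies in the range of $A$. A scalar $t$ is stored as the valid register $t\phi_0$. Every block can read $t$ from a nonzero coordinate of $v_0$.

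Define the involution $S$ on registers by $(Sc)(g)_i=c(g+\sigma_i)_i$. Since $(S\phi_a)(g)=\chi_a(g)\,\xi\circ v_a$, every valid register satisfies
$$Hc(g)=0\quad\text{and}\quad H(Sc)(g)=0\qquad\text{for all }g.\tag{4}$$

### C. Purification inside the network

The constraints (4) define a real Tanner code [16], [17] on a Cayley graph, as in [18]. We enforce the two families alternately, following Zémor [19]. All decoding is done by ordinary neurons, which may be faulty.

> **Algorithm 1: One round**
>
> **Input:** registers, local maps $F_g$, and an offset $\tau\in G$.
>
> 1. Block $g$ applies $F_g$ to the register values of blocks $g$ and $g+\tau$. In the first round it reads $x$ instead.
> 2. For each register $c$, block $g$ replaces $c(g)$ by $\mathrm{Dec}((Sc)(g))$.
> 3. Step 2 is performed once more.

### D. Table lookup

The main task is to deliver one entry of a table to almost all blocks. No small set of neurons may ever hold the only copy of that entry. Our solution is to store different entries at different Fourier frequencies. The wanted frequency can then be isolated by $r$ two-term averages, each of which keeps the register valid. To reduce the size further, we pack $T$ valid registers into one and apply bit extraction [20], [3] to the encoded values.

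Consider a table of at most $2n$ integers in $[0,Y]$, and a power of two $T\le n$. Pad the table with zeros to length $JTm$, where $J=\lceil 2n/(Tm)\rceil$. Write an address as $p=(jT+t)m+a$, with $0\le t<T$ and $a\in G$, and denote its entry by $u^{j,t}_a$. Let $Q$ be the least power of two with $Q\ge8mY$. The stored weights are
$$w^j=\sum_{t=0}^{T-1}Q^{-t}Au^{j,t},\qquad 0\le j<J.\tag{5}$$

> **Algorithm 2: Lookup**
>
> **Input:** an address $p$, stored as a scalar. Each block extracts $j,t,a$ from $p$ when it needs them. Registers not mentioned are copied.
>
> 1. *Load (one round).* Set $W(g)=\sum_{j'}\mathbf 1[j=j']\,w^{j'}(g)$ and $U(g)=0$.
> 2. *Unpack (one round for each $t'=0,\dots,T-1$).* Let $c(g)$ be $W(g)$ rounded to the nearest integer vector. Set $U(g)\leftarrow U(g)+\mathbf 1[t=t']c(g)$ and $W(g)\leftarrow Q(W(g)-c(g))$.
> 3. *Filter (one round for each $i=1,\dots,r$).* With $\tau_i$ the $i$-th basis vector of $G$, set $U(g)\leftarrow\frac12\big(U(g)+(-1)^{a_i}U(g+\tau_i)\big)$.
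> 4. *Read (one round).* Store $\|U(g)\|_\infty$ as a scalar.

## IV. Theoretical Memorization Guarantee

We first show that the design matrix exists and that errors do not accumulate.

**Lemma 1.** There is an absolute constant $\alpha\in(0,1/2)$ such that, for every positive multiple $D$ of $1000$, some $H$ satisfies (P1)–(P3). For every $r\ge1$, there are such a $D=O(r)$ and shifts satisfying (P4).

The proof is in Appendix A. Call a block *wrong* after a step if one of its register values differs from the fault-free run on the same input.

**Lemma 2.** Suppose that $m\ge10kh/\alpha$ and that, in the fault-free run, all registers are valid after Step 1 of each round. Then Steps 2 and 3 together leave the fault-free registers unchanged. With at most $k$ faulty neurons per layer, at most $2kh$ blocks are wrong after each round.

*Proof.* By (4) and (P2), Steps 2 and 3 map a valid register $c$ to $Sc$ and then back to $c$.

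In any step, at most $kh$ blocks contain a faulty neuron. Assume that at most $2kh$ blocks are wrong before a round. Each block is read by at most two blocks in Step 1, so at most $5kh\le\alpha m/2$ are wrong after it. This also holds in the first round.

Let $E$ be the set of wrong blocks before a decoding step. If block $g$ has no faulty neuron and $|\{i:g+\sigma_i\in E\}|\le\alpha D$, then each of its decoders receives a vector of $\ker H$ with at most $\alpha D$ altered entries. Its output is therefore exactly correct. By (P4), at most $|E|/4+kh$ blocks are wrong afterwards. The count thus falls from $5kh$ to at most $9kh/4$, and then to at most $25kh/16<2kh$. ∎

The lemma places no bound on the magnitude of the errors. This matters because the unpacking rounds multiply any error by $Q$.

All our tables have $\log Y=O(\Lambda)$. Let $m$ be the least power of two with $m\ge\gamma k\Lambda$, for an absolute constant $\gamma$. By (P2) and the subnetworks of Appendix B, every step used below has depth at most $h=O(\Lambda+r)=O(\Lambda+\log\gamma)$, with constants independent of $\gamma$. We fix $\gamma$ large enough that $m\ge10kh/\alpha$. Then
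$$m=O(k\Lambda),\qquad r,\ D,\ h,\ \log Q=O(\Lambda).\tag{6}$$

**Lemma 3.** Without faults, Algorithm 2 keeps all registers valid and returns the entry at address $p$. It has size $O(\Lambda^3k(T+\Lambda)+\Lambda n/T)$, depth $O(\Lambda(T+\Lambda))$ and $O(\Lambda T)$-bit parameters.

*Proof.* The entries of $Au^{j,t}$ are integers of magnitude at most $mY$. We claim that before unpacking round $t'$,
$$W=\sum_{s=t'}^{T-1}Q^{t'-s}Au^{j,s}.$$
This holds for $t'=0$ by (5). The terms with $s>t'$ contribute at most $mY/(Q-1)\le1/7$ to each entry. Rounding therefore gives $c=Au^{j,t'}$, and the claim follows for $t'+1$. Thus $W$ and $U$ stay valid, and unpacking ends with $U=Au^{j,t}$.

Filter round $i$ multiplies $\phi_{a'}$ by
$$\tfrac12\big(1+(-1)^{a_i+a'_i}\big)=\mathbf 1[a_i=a_i'].$$
Hence $U$ stays valid, with entries bounded by $mY$, and ends as $u^{j,t}_a\phi_a$. Since $\|v_a\|_\infty=1$ and $u^{j,t}_a\ge0$, every block reads $u^{j,t}_a$.

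In one round, a block parses one address and rounds, gates, decodes or carries $O(D)$ numbers. By Appendix B and (6), this takes depth $O(\Lambda)$ and size $O(\Lambda^2)$. There are $m$ blocks and $T+r+2$ rounds. Loading takes another $O(mJD)=O(\Lambda n/T+\Lambda^2k)$ parameters. The weights (5) have $O(\Lambda T)$ bits, and all others have $O(\Lambda)$ bits. ∎

With these lemmas, we can prove the main upper bound.

**Theorem 1.** For every data set and every power of two $T\le n$, there is a layered, strongly $k$-robust memorizer of size
$$O\big(\Lambda^4k(T+\Lambda)+\Lambda^2n/T+\Lambda kd\big),\tag{7}$$
depth $O(\Lambda^2(T+\Lambda))$ and $O(\Lambda T)$-bit parameters. In particular, size $O(\Lambda^3\sqrt{nk}+\Lambda^5k+\Lambda kd)$ suffices.

*Proof.* We project the data to a line and run a binary search.

Let $\zeta\sim\mathcal N(0,I_d)$. For each pair $s\ne s'$, the probability that $|\langle\zeta,x_s-x_{s'}\rangle|<\delta/n^2$ is less than $1/n^2$. Also, $\|\zeta\|>2\sqrt d$ has probability at most $1/4$. Fix a $\zeta$ that avoids all these events. Multiply it by $(3+\sqrt d)n^2/\delta$ and round it to an integer vector $\omega$. Rounding changes each inner product with $x_s-x_{s'}$ by at most $\sqrt d$, so
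$$|\langle\omega,x_s-x_{s'}\rangle|\ge3,\qquad\|\omega\|\le Y_0:=\lceil9dn^2/\delta\rceil .$$

Put $\kappa(x)=\langle\omega,x\rangle+Y_0\in[0,2Y_0]$, and renumber the points as $x_0,\dots,x_{n-1}$ in increasing order of $\kappa$. For $1\le q<n$, choose an integer $b_q\in[\kappa(x_{q-1})+1,\kappa(x_q)-1]$. Let $\ell=\lceil\log_2n\rceil$. Set $b_0=0$, and set $b_q=2Y_0+1$ for $n\le q<2^\ell$. Then $\kappa(x_s)-b_q$ is at least $1$ for $1\le q\le s$ and at most $-1$ for $q>s$.

In the first round, every block computes the scalars $\kappa(x)$ and $p=0$. For $i=\ell-1,\dots,0$, the network looks up $b_{p+2^i}$ and uses one more round to set
$$p\leftarrow p+2^i\,\mathbf 1[\kappa(x)>b_{p+2^i}].$$
Each lookup has its own weights. On input $x_s$, the search ends with $p=s$. A last lookup, in the table of labels, returns $y_s$. The output layer has one neuron per block, which reads this scalar.

All registers are valid in the fault-free run. By Lemma 2, at most $2kh+k<m/2$ outputs differ from $y_s$, so the median is $y_s$.

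There are $O(\Lambda)$ lookups, and the projections use $O(md)$ parameters. Lemma 3 now gives (7) and the bounds on depth and precision. For the last claim, take $T$ within a factor of two of $\max\{1,\sqrt{n/k}/\Lambda\}$. ∎

The terms $kT$ and $n/T$ in (7) compete: depth lets each weight store more labels, but every layer must be wide enough to survive. The next theorem shows that this conflict is unavoidable.

We use the theorem of Bartlett, Harvey, Liaw and Mehrabian [21] that a ReLU architecture with $P$ parameters, $L$ layers and one thresholded output has VC dimension $O(PL\log(2P))$. Skip connections are allowed in that theorem.

**Theorem 2.** There is an absolute constant $c>0$ such that, for all sufficiently large $n$, all $d<n$ and all $k\ge1$, each statement below holds for some data set with binary labels and $\delta=1/n$.

(a) Every memorizer satisfies $PL\log(2P)\ge cn$. If its parameters have $b$ bits, then $P(b+\log(2P))\ge cn$. If it is layered and $k$-robust, or if it is strongly $k$-robust, then
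$$P\ge c\sqrt{nk/\log(nk)} .$$

(b) Every $k$-robust memorizer satisfies $P\ge(k+1)d$.

(c) Every layered $k$-robust memorizer of depth $L\ge2$ satisfies
$$P\ge\max\Big\{kL,\ \tfrac k4(n-1)^{1/(L-1)}\Big\}.$$

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and put $\mu=\lceil M/2\rceil$.

(a) Take $x_s=(s/n)\mathbf e_1$, so that edges from the other input coordinates can be ignored. At a point with label $0$, at least $\mu$ outputs are at most $0$. At a point with label $1$, at most $\mu-1$ outputs are less than $1$. Thus
$$\sum_i\big(\psi(o_i)-\psi(o_i-1)\big)$$
is at most $M-\mu$ in the first case and at least $M-\mu+1$ in the second. The labels are therefore computed by a thresholded network of size $O(P)$ and depth $L+1$.

There are $(2P)^{O(P)}$ such architectures. If $PL\log(2P)<cn$ and $c$ is small, each has VC dimension at most $n/10$. By Sauer's lemma, each realizes at most $2^{n/2}$ labelings. Summing over $P$ and $L$ gives at most $n^22^{n/2+O(cn)}$ labelings. Direct counting shows that networks with $P(b+\log(2P))<cn$ realize at most $n^22^{O(cn)}$ labelings. For small $c$ and large $n$, some nonconstant labeling lies outside both families. This proves the first two inequalities.

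A robust network has more than $k$ outputs, since otherwise all of them can be shifted. A hidden neuron can be *silenced* on the segment $[0,\mathbf e_1]$ by making its bias sufficiently negative. In a layered network, silencing a whole layer makes the prediction constant. Every layer of a layered $k$-robust memorizer therefore has more than $k$ neurons, and $L\le P/k$.

In a strongly $k$-robust memorizer, silence and delete all hidden layers that have at most $k$ neurons. What remains is a memorizer of depth at most $P/k$. In both cases the first inequality gives $P^2\log(2P)\ge cnk$. The claim follows after decreasing $c$.

(b) Give label $0$ to the origin and label $1$ to each $\mathbf e_i$. Fill the data set with points $-(s/n)\mathbf e_1$ of label $0$. If input $i$ had at most $k$ outgoing edges, setting their weights to zero would force equal predictions at $0$ and $\mathbf e_i$.

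(c) Take the points of (a) with alternating labels. The argument in (a) gives $P\ge kL$.

Silence the $\lfloor k/2\rfloor$ hidden neurons of largest fan-in. Every other hidden neuron has fan-in at most $\Delta=2P/k$. In the resulting network, at least $\mu+\lceil k/2\rceil$ outputs are at most $0$ at each point with label $0$. Otherwise the remaining $\lceil k/2\rceil$ faults could make the median positive. At a point with label $1$, at most $\mu-1$ outputs are less than $1$. Hence at least $k/2$ outputs cross the level $1/2$ in each of the $n-1$ gaps between consecutive points.

On the segment, a first-layer neuron has at most two affine pieces. Each further hidden layer multiplies the maximum number of pieces by at most $2\Delta$. An output of fan-in $q$ thus has at most $2(q+1)(2\Delta)^{L-2}$ pieces, and it crosses $1/2$ in at most that many gaps. Summing over the outputs gives
$$(n-1)k/2\le2P(4P/k)^{L-2},$$
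which is equivalent to $n-1\le(4P/k)^{L-1}$. ∎

Together, Theorems 1 and 2 determine the optimal size.

**Corollary 1.** Consider binary labels, $d<n$ and $\delta=n^{-c_0}$ for a fixed $c_0\ge1$. The least size that suffices for all such data sets is
$$\tilde\Theta\big(\sqrt{nk}+kd\big).$$
This holds for layered $k$-robust networks, and for strongly $k$-robust networks with or without skip connections. If depth is limited to $L$ and precision to $b$ bits, where $\min(L,b)\ge c_1\Lambda^3$ for a large absolute constant $c_1$, the least size is
$$\tilde\Theta\Big(\frac n{\min(L,b)}+\sqrt{nk}+kd\Big).$$

*Proof.* The lower bounds are Theorem 2(a) and (b), and the first upper bound is Theorem 1. For the second, let $T$ be the largest power of two not exceeding
$$\max\Big\{1,\ \min\big\{\sqrt{n/k},\ \min(L,b)/(c_1\Lambda^2)\big\}\Big\}.\qquad∎$$

Theorem 2(c) explains the restriction on depth. With one hidden layer and $d=1$, it gives $P=\Omega(nk)$, which is attained by $2k+1$ copies of a piecewise linear interpolant. Minimizing the bound over $L$ also gives $P=\Omega(k\log n/\log\log n)$. So the logarithmic factors in Corollary 1 cannot all be removed, as the case $k=n$, $d=1$ shows.

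One case lies outside Corollary 1: skip connections with a total budget of $k$ faults. The answer there is different.

**Theorem 3.** Every data set has a $k$-robust memorizer with skip connections of size $\tilde O(\sqrt n+k^3+kd)$.

The proof is in Appendix C. The network unpacks a long weight in $k$ pieces and has $2k$ attempts in which to do so. Each attempt is checked at a cost comparable to performing it once, and later attempts use skip connections to resume from the last verified piece.

By Theorem 2(a) with $L\le P$, and by Theorem 2(b), this size is optimal up to logarithmic factors when $k\le n^{1/6}$ and $d<n$. For $d=1$ and $k\asymp n^{1/6}$, the optimal size is $\tilde\Theta(n^{1/2})$ with skip connections and $\tilde\Theta(n^{7/12})$ without them.

## V. Conclusion

A network can protect its labels far more cheaply than by replication, even when its error correction is also under attack. For layered ReLU networks, tolerating $k$ faults multiplies the $\sqrt n$ term of the optimal size by $\sqrt k$, up to logarithmic factors. Our results concern expressive power: the constants are large, and we do not claim that training finds these networks. Three questions remain open: (1) the exact logarithmic factors, (2) the optimal size at constant depth greater than two, and (3) the optimal size with skip connections when the total budget exceeds $n^{1/6}$.

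## Appendix: Proofs

### A. Proof of Lemma 1

The decoder is a real-valued form of parallel expander decoding [17], with median updates as in [22]. The shifts are chosen as in [23].

*Choice of $H$, and (P3).* Divide the rows into $25$ groups of $D/1000$ rows. Independently for each column and each group, place a single $1$ in a uniformly random row.

Fix $s$ columns and expose their $25s$ nonzero entries one at a time. Each lands in a row already used with probability at most $1000s/D$. The probability that some $s$ columns meet fewer than $23s$ rows is therefore at most
$$\binom Ds\binom{25s}{2s}\Big(\frac{1000s}D\Big)^{2s}\le\Big(\frac{625e^3\cdot10^6}{4}\cdot\frac sD\Big)^s .$$
For $\alpha=10^{-11}$ and $s\le2\alpha D$, this is at most $4^{-s}$. These bounds sum to less than one. So we can fix $H$ such that every set $I$ of at most $2\alpha D$ columns meets at least $23|I|$ rows.

At least $2\cdot23|I|-25|I|=21|I|$ of these rows meet $I$ exactly once. This proves (P3). It also shows that
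$$\text{at most }4|I|\text{ nonzero entries of the columns in }I\text{ share a row with another such entry.}\tag{8}$$

*(P1).* Map $u\in\{0,1\}^D$ to $(Hu,H(\xi\circ u))$. A row with $w$ ones gives at most $w+1$ possible values in each of the two components. The average row has $1000$ ones. By the inequality of arithmetic and geometric means, there are at most $1001^{D/20}<2^D$ images. Two distinct vectors have the same image, and we let $v$ be their difference.

*(P2).* Given $y\in\mathbb R^D$, update all coordinates simultaneously by
$$y_i\leftarrow\operatorname{median}\{y_i-(Hy)_j:H_{ji}=1\}.$$
Let $Hv=0$. Let $E$ and $F$ be the sets of coordinates where $y$ differs from $v$ before and after the update, and assume $|E|\le\alpha D$. The estimate $y_i-(Hy)_j$ equals $v_i$ unless row $j$ meets $E\setminus\{i\}$. So each $i\in F$ has at least $13$ such rows. In particular, $F$ is empty if $E$ is.

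Suppose that $|F|>|E|/2$. Choose $F'\subseteq F$ of size $\lceil|E|/2\rceil$ and put $I=E\cup F'$. Then $|I|\le2\alpha D$ and $|I|\le3|F'|$. By (8),
$$13|F'|\le4|I|\le12|F'|,$$
a contradiction. Each update therefore at least halves the number of errors, and $O(\log D)$ updates remove them all.

One update computes $Hy$, where $H$ has $25D$ nonzero entries, and then $D$ medians of $25$ numbers. A median is computed exactly by a fixed sorting network of minima and maxima. An update thus has size $O(D)$ and depth $O(1)$.

*(P4).* Choose the shifts independently and uniformly. By Hoeffding's inequality and a union bound, for a suitable $D=O(r)$ some choice satisfies $|D^{-1}\sum_i\chi_a(\sigma_i)|\le\alpha/4$ for all $a\ne0$. Put $\rho(g)=D^{-1}\sum_i\mathbf 1_E(g+\sigma_i)$. Parseval's identity gives
$$\sum_g\big(\rho(g)-|E|/m\big)^2\le\alpha^2|E|/16 .$$
Each $g$ with $\rho(g)>\alpha$ contributes more than $\alpha^2/4$, so there are at most $|E|/4$ of them. ∎

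### B. Elementary subnetworks

The following operations are exact on the stated domains. The first four have constant size and depth.

1. *Comparison.* For all real $s,t$, we have $\max(s,t)=s+\psi(t-s)$. This also gives minima and absolute values.
2. *Threshold.* The function $\operatorname{stp}(t)=\psi(2t+\frac12)-\psi(2t-\frac12)$ equals $\mathbf 1[t>0]$ when $|t|\ge1/4$.
3. *Equality.* For integers $t$, we have $\mathbf 1[t=0]=\psi(t+1)-2\psi(t)+\psi(t-1)$.
4. *Gating.* For $s\in\{0,1\}$ and $|t|\le V$, we have $st=\psi(t-V(1-s))-\psi(-t-V(1-s))$.
5. *Rounding.* Let $t$ be within $1/4$ of an integer $q\in[0,2^\ell)$. For $i=\ell-1,\dots,0$, set $s_i=\operatorname{stp}(t-2^i+\frac12)$ and $t\leftarrow t-2^is_i$. By induction, the $s_i$ are the binary digits of $q$.

In the last operation, a running sum returns $q$ with size and depth $O(\ell)$. Returning all the digits costs $O(\ell^2)$ parameters in a layered network and $O(\ell)$ with skip connections. Negative integers are handled by a shift.

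### C. Proof of Theorem 3

We allow $k$ faulty neurons in total, and we may assume that $k$ is a power of two. We keep the network of Theorem 1 and replace each of its $O(\Lambda)$ lookups by one of size $\tilde O(\sqrt n+k^3)$. We use the fact that all readers of a neuron see the same value, even if that neuron is faulty.

*1) Retrieving a word.* Group the table into chunks of $\nu$ entries, where $\nu$ is the least power of two with $\nu\ge\max\{1,\sqrt n/k\}$. A chunk is an integer in $[0,2^\beta)$, with $\beta=O(\nu\Lambda)$. Put $B=2^{\beta+3}$, and pack each group of $k$ chunks $q_1,\dots,q_k$ into a word
$$z=\sum_{i=1}^kq_iB^{-i}\in[0,1].$$
There are $O(\sqrt n)$ words.

Run Algorithm 2 on the table of words with $T=1$, loading directly into $U$ and omitting the unpacking round. The remaining rounds do not need integer entries. At cost $\tilde O(\sqrt n+k)$, all but $2kh<m/2$ blocks obtain the required word $z$. Any fault-free subnetwork can then recover $z$ as the median of the $m$ copies, at cost $O(m^2)$.

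*2) Certifying an integer.* We check a claimed chunk through checksums, in the spirit of [24]. Take the matrix $H$ of Lemma 1 with $K=O(k)$ columns, where $\alpha K\ge k$. The lattice $\mathcal L=\ker H\cap\mathbb Z^K$ has rank $K'\ge K/2$.

Cramer's rule gives $K'$ independent vectors in $\mathcal L$ with entries of magnitude at most $K!$. A lattice of rank $K'$ with $K'$ independent vectors of norm at most $V$ has a basis of vectors of norm at most $K'V$. So $\mathcal L$ has a basis matrix $N$ with entries of magnitude $2^{O(K\log K)}$. Since $\mathbb Z^K/\mathcal L$ is torsion-free, $N$ has an integer left inverse.

To encode $q\in[0,2^\beta)$, split its digits into $K'$ integers of $\lceil\beta/K'\rceil$ bits and multiply that vector by $N$. The result $y\in\mathcal L$ satisfies $\|y\|_\infty\le2^\ell$, where $\ell=O(\beta/K+K\log K)$. The left inverse gives a fixed integer vector $\lambda$ with $\langle\lambda,y\rangle=q$.

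A *record* consists of a vector $y\in\mathbb R^K$ and the outputs $\pi_1,\dots,\pi_K$ of $K$ disjoint *inspectors*. Inspector $j$ starts with $t=|y_j|$, applies $t\leftarrow|t-2^i|$ for $i=\ell-1,\dots,0$, and outputs $\min(t,|t-1|)$. Each fold preserves the distance to $\mathbb Z$, so a fault-free inspector has $\pi_j\ge\operatorname{dist}(y_j,\mathbb Z)$. It outputs $0$ if $y_j$ is an integer of magnitude at most $2^\ell$.

The *value* and *defect* of a record are
$$q=\langle\lambda,y\rangle,\qquad\pi=2^k\|\lambda\|_\infty\Big(\|Hy\|_1+\sum_j|\pi_j|\Big).$$
We claim that every record satisfies
$$\operatorname{dist}(q,\mathbb Z)\le\pi.\tag{9}$$

Let $E$ be the set of faulty inspectors, and put
$$\Phi(E)=\|Hy\|_1+\sum_{j\notin E}\operatorname{dist}(y_j,\mathbb Z).$$
If $E$ is nonempty, (P3) gives a row that meets $E$ in a single index $j$. That row shows $\operatorname{dist}(y_j,\mathbb Z)\le\Phi(E)$, and hence $\Phi(E\setminus\{j\})\le2\Phi(E)$. Repeating at most $k$ times gives $\sum_j\operatorname{dist}(y_j,\mathbb Z)\le2^k\Phi(E)$. Since $\lambda$ is integral, (9) follows.

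*3) Combining records.* A *referee* is a subnetwork that recovers $z$ and processes the records in order. It keeps intervals $[l_i,u_i]$ for $1\le i\le k$, initially $[0,2^\beta]$. From the current intervals it computes
$$R_1=Bz,\quad R_{i+1}=B(R_i-l_i),\qquad e_1=0,\quad e_{i+1}=B(e_i+u_i-l_i).$$
If every interval contains its $q_i$, induction shows that $R_i$ is within $e_i$ of $\sum_{j\ge i}q_jB^{i-j}$. Therefore
$$|R_i-q_i|\le e_i+1/7 .\tag{10}$$
On reading a record with value $q$ and defect $\pi$, the referee computes, for all $i$,
$$X_i=|q-R_i|+e_i+\pi,\qquad\rho_i=\pi+4\psi(X_i-\tfrac12).$$
It then sets $l_i\leftarrow\max(l_i,q-\rho_i)$ and $u_i\leftarrow\min(u_i,q+\rho_i)$.

These updates preserve $q_i\in[l_i,u_i]$. If $X_i\le3/4$, then by (9) and (10) an integer nearest to $q$ is within $X_i+1/7<1$ of $q_i$. It equals $q_i$, so $|q-q_i|\le\pi\le\rho_i$. If $X_i>3/4$, then
$$|q-q_i|\le X_i+1/7\le4(X_i-\tfrac12)\le\rho_i .$$

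Moreover, if $q=q_i$, $\pi=0$ and $e_i\le1/10$, then $X_i\le1/5+1/7<1/2$. In that case interval $i$ shrinks to a point. All fault-free referees compute the same intervals from the same records.

*4) Making progress.* The network makes $2k$ attempts. Put $\eta_t=B^{t-2k}/10$. Attempt $t+1$ has its own referee, which reads the first $t$ records. The attempt computes
$$\gamma_i=1-\psi(e_i/\eta_t-1)+\psi(e_i/\eta_t-2),\qquad1\le i\le k+1 .$$
This equals $1$ when $e_i\le\eta_t$ and $0$ when $e_i\ge2\eta_t$. The attempt gates each $R_i$ by $\gamma_i-\gamma_{i+1}$, using the bound $V=B^{k+1}$, and sums over $i\le k$. It rounds and encodes the sum, and its inspectors complete the record. An attempt is *clean* if none of these neurons is faulty. At least $k$ attempts are clean.

Let $i_t$ be the largest $i\le k+1$ for which a fault-free referee has $e_i\le\eta_t$ after $t$ records. The numbers $e_i$ are nondecreasing in $i$ and nonincreasing in $t$. Thus $i_0\ge1$ and $i_t$ is nondecreasing.

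Suppose that attempt $t+1$ is clean and $i=i_t\le k$. There are two cases.

- If $e_{i+1}<2\eta_t$, then $e_{i+1}\le\eta_{t+1}$ whatever record is produced.
- Otherwise $\gamma_j=\mathbf 1[j\le i]$ for all $j$, and the attempt selects $R_i$. By (10), $R_i$ is within $1/10+1/7<1/4$ of $q_i$. The record therefore has value $q_i$ and defect $0$. Interval $i$ shrinks to a point, and the new $e_{i+1}$ is at most $B\eta_t=\eta_{t+1}$.

In both cases $i_{t+1}>i_t$. It follows that $i_{2k}=k+1$. Hence $e_{k+1}\le1/10$ at the end, and $|l_i-q_i|\le1/10$ for all $i$.

*5) Output and size.* Each of the $m$ blocks runs its own referee on all the records. Using its copy of the address, it selects the appropriate $l_i$, rounds it to obtain the digits of $q_i$, and selects the required entry. A block that was correct before, and has no faulty neuron in this part, obtains the correct entry. At most $2kh+k\le5kh$ blocks are therefore wrong. After Steps 2 and 3 of Algorithm 1, the induction in Lemma 2 continues unchanged.

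A referee costs $O(m^2+k^2)$, because $H$ is sparse and each record needs $O(k)$ operations. Rounding and encoding cost $O(\beta+K^2)$. The inspectors of one attempt cost $O(K\ell)=O(\beta+K^2\log K)$. The $2k$ attempts and the $m$ final referees therefore have total size
$$\tilde O(k\beta+k^3)=\tilde O(\sqrt n+k^3).$$
Adding the $O(md)$ parameters of the projections proves the theorem. ∎
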